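# A Short Proof of Rates of Convergence for the Diaconis-Holmes-Neal Markov Chain Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hildebrand proved that the Diaconis-Holmes-Neal sampler on $n$ points, with parameter $\theta=1/n$, is close to its stationary distribution after order $n^2$ steps for a class of probabilities with one valley. This paper gives a short proof, assuming only that there is one valley and that the smallest probability is at least $1/(2n)$ times the largest. An algebraic identity bounds the variation distance in terms of a hitting time, and the hitting time is estimated by running straight across the state space. We also give short proofs of the other four theorems of Hildebrand's paper.

## 1 Introduction

The Metropolis algorithm with nearest neighbor proposals can be slow because it moves diffusively. Diaconis, Holmes, and Neal [4] proposed attaching to the state a direction which tends to persist. They analyzed the resulting chain for the uniform distribution, and their computations indicated that order $n^2$ steps suffice for a V-shaped distribution. Hildebrand [8] proved this for a class of distributions with one valley. The main purpose of this paper is to simplify that proof.

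Let $\pi$ be a positive probability on $X=\{1,\dots,n\}$, and let $\theta\in(0,1)$. The sampler lives on $\tilde X=\{+1,-1\}\times X$. Each step has two substeps.

1. From $(\epsilon,j)$, move to $(-\epsilon,j+\epsilon)$ with probability $\min(1,\pi(j+\epsilon)/\pi(j))$, where $\pi(0)=\pi(n+1)=0$. Otherwise do nothing.
2. Change the sign of the first coordinate with probability $1-\theta$. Otherwise do nothing.

The stationary distribution is $\tilde\pi(\epsilon,j)=\pi(j)/2$. We write $P_m$ for the distribution after $m$ steps, and
$$\|P_m-\tilde\pi\|=\frac12\sum_{x\in\tilde X}|P_m(x)-\tilde\pi(x)|$$
for the variation distance. The main result is the following.

**Theorem 1** *Let $n\ge2$ and $\theta=1/n$. Suppose that for some $k$,*
$$\pi(1)\ge\dots\ge\pi(k)\le\dots\le\pi(n)\qquad\text{and}\qquad \pi(k)\ge\frac{\max(\pi(1),\pi(n))}{2n}.$$
*Then for every starting point and every $m\ge1$,*
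$$\|P_m-\tilde\pi\|\le \frac{20n}{\sqrt m}.$$

Thus the distance is less than $\delta$ once $m>400n^2/\delta^2$. This contains Theorem 2 of [8]. That theorem also assumes that the chain starts at $(+1,1)$, that $0.1n\le k\le0.9n$, and that $\pi$ drops by at most a factor of 2 on each outer tenth of $X$.

The proof in [8] establishes a Doeblin minorization. It uses a case analysis of the paths into two base points, estimates for the paths out of them, and an induction which produces loops of each prescribed length. Hildebrand and Lange [9] treat unimodal distributions by a similar construction. The proof here needs no minorization and no paths of prescribed length. It consists of the two lemmas in Section 2 and a substitution in Section 3.

The next three theorems recover the remaining theorems of [8]. The *V-shaped* probability is $\pi(j)=z(2|(n+1)/2-j|+1)$ on $\{1,\dots,n\}$. The *W-shaped* probability on $\{1,\dots,2n\}$ is given by this formula for $j\le n$ and by $\pi(j)=\pi(j-n)$ for $j>n$. In each case $z$ is the normalizing constant.

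**Theorem 2** *Let $\pi$ be W-shaped, with $n\ge2$ and $\theta=1/n$. For every starting point and every $m\ge1$, we have $\|P_m-\tilde\pi\|\le 26n/\sqrt m$.*

**Theorem 3** *Let $\pi$ be V-shaped and $\alpha=1/2$, or let $\pi$ be W-shaped and $\alpha=3/4$. If the chain starts at $(+1,1)$, then for every $\theta\in(0,1)$ and $m\ge0$, we have $\|P_m-\tilde\pi\|\ge\alpha-12m/n^2$.*

Theorem 2 implies Theorem 4 of [8], and Theorem 3 implies Theorems 3 and 5 of [8].

**Theorem 4** *Let $\pi$ be uniform and $\theta\le1/2$. For every starting point and every $m\ge0$,*
$$1-\frac1n-3\left(\frac{m}{\theta n^2}\right)^{1/3}\le\|P_m-\tilde\pi\|\le\frac5{m\theta}+5\left(\frac{\theta n^2}{m}\right)^{1/2},$$
*where the right side is infinite if $m=0$.*

Take $\theta=c(n)/n\le 1/2$, with $c(n)$ constant or tending to infinity. For large $n$, the distance is then near 1 when $m$ is a small multiple of $c(n)n$, and near 0 when $m$ is a large multiple. This is Theorem 1 of [8].

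A small addition to the main proof handles many valleys. Say that $\pi$ *has $r$ pieces*, where $r\ge1$, if there are integers $1=b_0\le b_1\le\dots\le b_r=n$ such that $b_i-b_{i-1}\le1/\theta$ and $\pi$ is monotone on each $[b_{i-1},b_i]$. Let $\pi_*=\min_j\pi(j)$.

**Theorem 5** *If $\theta\le1/2$ and $\pi$ has $r$ pieces, then for every starting point and every $m\ge1$,*
$$\|P_m-\tilde\pi\|\le3\left(\frac{12r/\pi_*+\theta^{-1}\log\theta^{-1}}{m}\right)^{1/2}.$$

For example, suppose $\theta=1/n$, $r=O(\sqrt n)$, and $\max_j\pi(j)=O(\pi_*)$. Then order $n^{3/2}$ steps suffice, as conjectured in Section 7 of [8].

Our method is modeled on a classical argument for reversible chains. There the $L^2$ distance is written as a return probability, and the return probabilities are summed to give a hitting time; see [1] and Chapter 10 of [10]. The sampler is reversible only up to a change of direction, a structure studied in general by Andrieu and Livingstone [2]. Inequality (1) below shows that this is enough.

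Other approaches to such chains include the eigenvalue analysis of Gade and Overton [7] and the $L^2$ relaxation bounds of Eberle and Lörler [6] and Dubail [5]. The last of these also sums squared norms over time. The usual passage from an $L^2$ relaxation bound to a fixed starting point costs a logarithmic factor, which Theorem 1 does not allow. Robichon, Monthus, and Krauth [11] study passage and relaxation times on lifted paths. No result of these papers, or of [8], is used below.

## 2 Lemmas Used in Several of the Proofs

Let $M$ and $F$ be the transition matrices of the first and second substeps, so that the sampler has matrix $K=MF$. We use the inner product $\langle f,g\rangle=\sum_xf(x)g(x)\tilde\pi(x)$ and its norm $\|\cdot\|_2$. Each substep satisfies detailed balance for $\tilde\pi$. Hence $M$ and $F$ are self-adjoint contractions, and $K^*=FM$.

Let $T_x$ be the first time $t\ge0$ that the chain is at $x$, and put
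$$o=(-1,1),\qquad H=\max_x E_xT_o .$$
The chain is irreducible, and it is aperiodic since $K(o,o)=\theta$. So all the series below converge geometrically.

### 2.1 From Hitting Times to Variation Distance

**Lemma 1** *For every $\pi$, every $\theta$, every starting point, and every $m\ge1$,*
$$\|P_m-\tilde\pi\|\le3\left(\frac{H+1/(\theta\pi(1))}{m}\right)^{1/2}.$$

**Proof:** Let $g=1_{\{o\}}/\tilde\pi(o)-1$. This function has mean 0, and $\langle g,f\rangle=f(o)$ whenever $f$ has mean 0. The first substep neither enters nor leaves $o$, so $Mg=g$. Define
$$e_t=\|K^tg\|_2^2,\qquad a_t=\langle g,K^tg\rangle=\frac{K^t(o,o)}{\tilde\pi(o)}-1 .$$

*Step 1: a recursion.* We have $F=\theta I+(1-\theta)S$, where $S$ changes the sign and $S^2=I$. Therefore $F^2=(1-2\theta)I+2\theta F$. Also, since $(FM)^tF=FK^t$ and $Mg=g$,
$$\langle K^tg,FK^tg\rangle=\langle g,FK^{2t}g\rangle=\langle Mg,FK^{2t}g\rangle=a_{2t+1}.$$
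As $M$ is a contraction, it follows that
$$e_{t+1}\le\|FK^tg\|_2^2=(1-2\theta)e_t+2\theta a_{2t+1}.\tag{1}$$

*Step 2: summing it.* Let $u(x)=E_xT_o$. Then $Ku-u=g$. Indeed, both sides equal $-1$ away from $o$, and both have mean 0. So the series $\sum_tK^tg$ telescopes to $\langle u,1\rangle-u$, and evaluating at $o$ gives $\sum_ta_t=\langle u,1\rangle\le H$.

Next let $w=\sum_t(-1)^tK^tg$. Then $g=w+Kw$, and so
$$\sum_t(-1)^ta_t=\langle w+Kw,w\rangle\ge0,$$
because $K$ is a contraction. Subtracting gives
$$\sum_{t\ge0}a_{2t+1}\le H/2.\tag{2}$$
Summing (1), and using $e_0=g(o)\le2/\pi(1)$, we obtain
$$\sum_{t\ge0}e_t\le\frac H2+\frac{e_0}{2\theta}\le B,\qquad\text{where } B=H+\frac1{\theta\pi(1)}.\tag{3}$$

*Step 3: the variation distance.* For $\ell\ge1$, the density of $K^\ell(o,\cdot)-\tilde\pi$ with respect to $\tilde\pi$ is $(FM)^\ell g=FK^{\ell-1}g$. By the Cauchy-Schwarz inequality,
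$$\|K^\ell(o,\cdot)-\tilde\pi\|^2\le e_{\ell-1}/4.\tag{4}$$
The sequence $e_t$ is nonincreasing, so $e_{\ell-1}\le B/\ell$ by (3).

From any starting point, Markov's inequality gives $P(T_o>m/2)\le\min(1,2H/m)\le\sqrt{2H/m}$. The strong Markov property at $T_o$ therefore gives
$$\|P_m-\tilde\pi\|\le\sqrt{2H/m}+\sup_{\ell\ge m/2}\|K^\ell(o,\cdot)-\tilde\pi\|.\tag{5}$$
The right side is at most $\sqrt{2B/m}+\sqrt{B/(2m)}\le3\sqrt{B/m}$. $\diamondsuit$

### 2.2 The Hitting Time

**Lemma 2** *If $\theta\le1/2$ and $\pi$ has $r$ pieces, then $H\le(8r+4)/\pi_*$.*

**Proof:** Let $C(x,y)=E_xT_y+E_yT_x$. For $x\ne y$ we use the standard identity [1, Chapter 2]
$$C(x,y)=\frac1{\tilde\pi(x)\,q},$$
where $q$ is the probability that an excursion from $x$ visits $y$. (The excursions are i.i.d. with mean length $1/\tilde\pi(x)$, and the index of the first one to visit $y$ has mean $1/q$. Now apply Wald's identity.)

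Let $[a,b]$ be one of the pieces, with $a<b$. By monotonicity, the straight run $(+1,a)\to(+1,a+1)\to\dots\to(+1,b)$ has probability
$$(1-\theta)^{b-a}\min\left(1,\frac{\pi(b)}{\pi(a)}\right)\ge\frac{\pi_*}{4\pi(a)},$$
since $(1-\theta)^{1/\theta}\ge1/4$. Hence $C((+1,a),(+1,b))\le8/\pi_*$. The step $o\to(+1,1)$ has probability $1-\theta\ge1/2$, so $C(o,(+1,1))\le4/\pi_*$. By the triangle inequality for hitting times,
$$C(o,(+1,n))\le(8r+4)/\pi_*.$$

The second coordinate can pass from $j$ to $j+1$ only out of $(+1,j)$, and from $j$ to $j-1$ only out of $(-1,j)$. So a round trip from $o$ to $(+1,n)$ and back visits every state $x$ and then ends at $o$. The strong Markov property at $T_x$ gives $E_xT_o\le C(o,(+1,n))$. $\diamondsuit$

## 3 Proof of Theorems 1 and 2

For Theorem 1, the reflection $(\epsilon,j)\mapsto(-\epsilon,n+1-j)$ lets us assume $\pi(1)\ge\pi(n)$. Then $\pi(1)$ is the largest value of $\pi$, so $\pi(1)\ge1/n$ and $\pi_*\ge1/(2n^2)$. There are two pieces, so Lemma 2 gives $H\le40n^2$. Also $1/(\theta\pi(1))\le n^2$. By Lemma 1,
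$$\|P_m-\tilde\pi\|\le3\sqrt{41n^2/m}\le20n/\sqrt m.\qquad\diamondsuit$$

For Theorem 2, we apply the lemmas on $\{1,\dots,2n\}$. The largest value of $\pi$ is $\pi(1)=zn$, so $\pi(1)\ge1/(2n)$ and $\pi_*\ge z\ge1/(2n^2)$. With $k=\lceil n/2\rceil$, the points $1,k,n,n+k,2n$ give four pieces. Thus $H\le72n^2$ and $1/(\theta\pi(1))\le2n^2$. Lemma 1 completes the proof, since $3\sqrt{74}<26$. $\diamondsuit$

## 4 Proof of Theorem 3

We use a version of the usual bottleneck argument. If $m=0$, the distance is $1-\pi(1)/2\ge\alpha$. So let $m\ge1$.

Put $k=\lceil n/2\rceil$, $T=T_{(+1,k)}$, and $p=\pi(1)+\dots+\pi(k)$. We have $\pi(k)\le2z$ and $p\ge z\sum_{j\le k}(2(k-j)+1)=zk^2$. Hence
$$\pi(k)\le\pi(k)/p\le8/n^2.$$

Started at $(+1,1)$, the chain visits each $(+1,j)$ with $j\le k$ by time $T$. Therefore $P_{(+1,1)}(T<m)\le P_{(+1,j)}(T<m)$. Multiplying by $\pi(j)/2$ and summing over $j\le k$ gives
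$$\frac p2\,P_{(+1,1)}(T<m)\le P_{\tilde\pi}(T<m)\le\frac{m\pi(k)}2 .$$
The second coordinate can exceed $k$ at time $m$ only if $T<m$. So the set of states with second coordinate above $k$ has probability at most $8m/n^2$ under $P_m$. By the symmetry of the V, its stationary probability is
$$1-p\ge\alpha-\pi(k)/2\ge\alpha-4m/n^2.$$
The theorem follows by subtraction. $\diamondsuit$

## 5 Proof of Theorem 4

### 5.1 Conventions

As in [4] and [8], we arrange the states on a circle and keep track of the *flips*, the steps on which the option of probability $\theta$ is taken.

Give $(\epsilon,j)$ the label $y=\epsilon(j-\frac12)$ modulo $2n$. A step sends $y$ to $y+1$ if it is not a flip, and to $-(y+1)$ if it is. Let $V_t=\pm1$ according as the number of flips in the first $t$ steps is even or odd. By induction, the label after $m$ steps is
$$y_m=V_m(y_0+V_0+\dots+V_{m-1})\pmod{2n}.\tag{6}$$
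Both bounds are trivial for $m=0$, so let $m\ge1$.

### 5.2 Lower Bound

The distance from the label of $(\epsilon,j)$ to $2n\mathbf Z$ is $j-\frac12$. By (6), the second coordinate after $m$ steps is within $|V_0+\dots+V_{m-1}|$ of its initial value. Since $E(V_sV_t)=(1-2\theta)^{|s-t|}$, this sum has second moment at most $m/\theta$.

Let $\delta=(m/(\theta n^2))^{1/3}$, and consider the states whose second coordinate is within $\delta n$ of the initial one. By Chebyshev's inequality, they have probability at least $1-\delta$ under $P_m$. Their stationary probability is at most $2\delta+1/n$. This proves the lower bound.

### 5.3 Upper Bound

We use Theorem 1.1 of Bobkov, Marsiglietti, and Melbourne [3]: if an integer-valued random variable $A$ has a log-concave distribution supported on an interval, then
$$\max_aP(A=a)\le\frac2{\sqrt{1+4\operatorname{Var}A}}.\tag{7}$$

Let $f$ be the number of flips in the first $m$ steps, and let $A$ be the number of $t\in\{0,\dots,m\}$ with $V_t=1$. Then (6) becomes
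$$y_m=(-1)^f(y_0+2A-m-1)-1\pmod{2n}.\tag{8}$$
By Chebyshev's inequality, $m\theta/2\le f\le3m\theta/2$ except with probability at most $4/(m\theta)$. Condition on a value of $f$ in this range, so that $1\le f\le3m/4$.

The run lengths of $V_0,\dots,V_m$ form a uniformly random composition of $m+1$ into $f+1$ positive parts, and $A$ is the sum of $i=\lfloor f/2\rfloor+1$ specified parts. The parts are exchangeable. So $A$ is distributed as the $i$th smallest element of a uniformly random $f$-element subset of $\{1,\dots,m\}$:
$$P(A=a\mid f)=\binom{a-1}{i-1}\binom{m-a}{f-i}\Big/\binom mf .$$
This negative hypergeometric distribution is log-concave, and its variance is
$$\frac{i(f+1-i)}{(f+1)^2}\cdot\frac{(m+1)(m-f)}{f+2}\ge\frac29\cdot\frac{m^2/4}{9m\theta/2}=\frac m{81\theta}.$$
By (7), its largest atom $p$ is at most $9\sqrt{\theta/m}$.

Each set $\{a:P(A=a\mid f)>s\}$ is an interval, so it meets any two residue classes modulo $n$ in numbers of points which differ by at most 1. Integrating over $0<s<p$ shows that the probabilities of any two classes differ by at most $p$. Hence $A$ modulo $n$ is within $np/2\le5\sqrt{\theta n^2/m}$ of uniform in variation distance.

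If $A$ were exactly uniform modulo $n$ for each $f$, then by (8), $y_m$ given $f$ would be uniform on a set of $n$ alternate labels. Even and odd $f$ give complementary sets, because $2y_0$ is odd. The resulting mixture is at distance
$$\left|P(f\text{ is even})-\tfrac12\right|=\tfrac12(1-2\theta)^m\le\frac1{m\theta}$$
from uniform. Adding the three errors proves the upper bound. $\diamondsuit$

## 6 Proof of Theorem 5

We return to the proof of Lemma 1 and discard an initial segment of the sum. Let $R_s=\sum_{t\ge s}e_t$. Since $a_t\ge-1$, inequality (2) gives $\sum_{t\ge s}a_{2t+1}\le H/2+s$. Summing (1) over $t\ge s$ gives
$$R_{s+1}\le(1-2\theta)R_s+2\theta(H/2+s).$$
By induction, starting from the first inequality in (3),
$$R_s\le\frac H2+s+(1-2\theta)^s\frac{e_0}{2\theta}.$$

Take $s=\lceil\frac12\theta^{-1}\log\theta^{-1}\rceil$. Then $(1-2\theta)^s\le\theta$ and $s\le\theta^{-1}\log\theta^{-1}$. Also $e_0=g(o)=(Ku)(o)\le H$. Thus $R_s\le H+s$.

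If $m\ge4s$ and $\ell\ge m/2$, then $e_{\ell-1}\le R_s/(\ell-s)\le4(H+s)/m$. Now (4) and (5) give
$$\|P_m-\tilde\pi\|\le3\sqrt{(H+s)/m}.$$
This bound is trivial if $m<4s$. Finally, $H\le12r/\pi_*$ by Lemma 2. $\diamondsuit$

## 7 Questions for Further Study

It would be interesting to know whether the factor $\log\theta^{-1}$ in Theorem 5 can be removed. If so, Theorem 5 would give the order of the upper bound in Theorem 4 for every $\theta\le1/2$, and the separate argument of Section 5.3 would be unnecessary.

Lemma 1 makes no use of the ordering of $X$. It needs only that the chain is ergodic, that both substeps are reversible, that the first substep fixes a state, and that the second satisfies a quadratic relation. One may therefore ask whether it leads to sharp bounds for versions of the sampler in higher dimensions.
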